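\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ki}{\mathbf{Ker}_{\mathbf I}}
\newcommand{\PX}{\mathcal P_X}
\newcommand{\SPX}{\widetilde{\mathcal P}_X}
\newcommand{\dd}{\,d}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of Convergence to Equilibrium for t-SNE with Generalized Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
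\maketitle

\begin{abstract}
We give a simpler proof of the theorem of \citet{GA} on the large-sample limit of t-SNE with generalized kernels and perplexity proportional to the sample size. Two elementary estimates for finite configurations show that, if the loss is within $\varepsilon$ of optimal, all but a fraction $\varepsilon$ of the output points lie in a ball of fixed radius. Convergence, existence of an equilibrium distribution, and compactness of its support all follow from this. One doubling inequality replaces the two alternative assumptions on the tail of the output kernel.
\end{abstract}

\tableofcontents

\section{Input and Output Kernels}\label{sec:intro}
The t-SNE method of \citet{vdMH} draws a picture $Y_1,\dots,Y_n\in\R^s$ of a data set $X_1,\dots,X_n\in\R^d$, where $d>s\geq2$. An input kernel turns the data into a probability distribution on pairs of indices, and an output kernel does the same for the picture. The loss of the picture is the relative entropy of the first distribution with respect to the second. \citet{GA} identified the limits of nearly optimal pictures as $n\to\infty$ for a large class of kernels. Our purpose is to give a short, self-contained proof of their theorem.

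We keep their notation, but list only the assumptions that the proof uses.

\begin{condition}\label{cond:input}
The input kernel is $\ki(x,x',\sigma)=\exp(-w(\sigma\norm{x-x'}^\theta))$, where $\theta>0$, $w\in C^2([0,\infty))$, $w(0)=0$, $w'>0$, and $H(t)=tw'(t)$ is nondecreasing.
\end{condition}

\begin{condition}\label{cond:output}
The output kernel is $g(y,y')=k(\norm{y-y'})$, where $k:[0,\infty)\to(0,1]$ is a nonincreasing $C^1$ function with $k(0)=1$, $k'(0)=0$, and $\lim_{r\to\infty}k(r)=0$.
\end{condition}

Standard t-SNE has $w(t)=t$, $\theta=2$, and $k(r)=(1+r^2)^{-1}$. We put $v=-\log k$ and $V(y,y')=v(\norm{y-y'})$. The function $v$ is nondecreasing, vanishes at zero, and tends to infinity.

\subsection*{Setup and notation}
Let $\rho\in(0,1)$. For $j\ne i$, put
\begin{align*}
p_{j\mid i}=\frac{\ki(X_i,X_j,\sigma_{n,i})}{\sum_{\ell\ne i}\ki(X_i,X_\ell,\sigma_{n,i})},\qquad
p_{ij}=\frac{p_{j\mid i}+p_{i\mid j}}{2n},\qquad
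q_{ij}=\frac{g(Y_i,Y_j)}{\sum_{\ell\ne\ell'}g(Y_\ell,Y_{\ell'})},
\end{align*}
where $\sigma_{n,i}>0$ solves the perplexity equation
\begin{align}\label{eq:perplexity}
-\sum_{j\ne i}p_{j\mid i}\log p_{j\mid i}=\log(n\rho).
\end{align}
The loss and its optimal value are
\begin{align*}
L_{n,\rho}(X,Y)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}},\qquad
d_{n,\rho}(X)=\inf_{Y\in(\R^s)^n}L_{n,\rho}(X,Y).
\end{align*}
We abbreviate them to $L(Y)$ and $d_n$.

Now let $\mu_X$ be a probability measure with compact support $K\subset\R^d$. For a probability measure $\nu$ on $K$, a point $x\in K$, and $\sigma\geq0$, put
\begin{gather*}
A_\nu(x,\sigma)=\int\ki(x,u,\sigma)\dd\nu(u),\qquad
B_\nu(x,\sigma)=\int w(\sigma\norm{x-u}^\theta)\,\ki(x,u,\sigma)\dd\nu(u),\\
F_{\rho,\nu}=-\frac{B_\nu}{A_\nu}-\log A_\nu+\log\rho.
\end{gather*}
Let $\sigma^*(x)$ be the zero of $F_{\rho,\mu_X}(x,\cdot)$. Under Condition~\ref{cond:bracket} below, it exists, is unique, and is continuous in $x$ (Lemma~\ref{lem:root}). The function
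\begin{align*}
p(x,x')=\frac12\left(\frac{\ki(x,x',\sigma^*(x))}{A_{\mu_X}(x,\sigma^*(x))}
+\frac{\ki(x',x,\sigma^*(x'))}{A_{\mu_X}(x',\sigma^*(x'))}\right)
\end{align*}
is then symmetric, continuous, and positive on $K^2$, and $\iint p\dd\mu_X\dd\mu_X=1$.

Write $\PX$ for the probability measures on $K\times\R^s$ with first marginal $\mu_X$. For $\mu\in\PX$, let $\mu_Y$ be the second marginal, $Z_\mu=\iint g\dd\mu_Y\dd\mu_Y\in(0,1]$, and $q_\mu=g/Z_\mu$. The limiting loss is the relative entropy
\begin{align}\label{eq:I}
I_\rho(\mu)=\iint p\log\frac{p}{q_\mu}\dd\mu\dd\mu
=\iint p\log p\dd\mu\dd\mu+\iint pV\dd\mu\dd\mu+\log Z_\mu,
\end{align}
with values in $[0,\infty]$. With $h=\nabla_y\log g$, the force at $(x,y)$ is
\begin{align}\label{eq:force}
\Phi_\mu(x,y)=\int\bigl(p(x,x')-q_\mu(y,y')\bigr)h(y,y')\dd\mu(x',y').
\end{align}
The class $\SPX$ of stationary measures consists of those $\mu\in\PX$ for which this integral converges absolutely and vanishes at $\mu$-almost every $(x,y)$.

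\section{Main Results}\label{sec:main}
Two more hypotheses are needed, one for each kernel.

\begin{condition}\label{cond:bracket}
$\inf_{x\in K}F_{\rho,\mu_X}(x,b)>0$ for some $b\in(0,\infty)$.
\end{condition}

\begin{condition}\label{cond:tail}
$\liminf_{r\to\infty}k(r/2)/k(r)\geq2^s$.
\end{condition}

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{cond:input}--\ref{cond:tail}, and let $X_1,X_2,\dots$ be independent with law $\mu_X$. There is a deterministic $R<\infty$ such that the following hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item For all large $n$ and every $i\leq n$, equation \eqref{eq:perplexity} has exactly one solution.
\item $\displaystyle\lim_{n\to\infty}d_{n,\rho}(X)=\min_{\mu\in\PX}I_\rho(\mu)=\min_{\mu\in\SPX}I_\rho(\mu)$.
\item Whenever $\varepsilon_n\to0$ and $L_{n,\rho}(X,Y^{(n)})\leq d_{n,\rho}(X)+\varepsilon_n$, one can choose $a_n\in\R^s$ so that the sequence
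\begin{align*}
\widehat\mu_n=\frac1n\sum_{i=1}^n\delta_{(X_i,Y_i^{(n)}-a_n)}
\end{align*}
is tight. In fact, $\widehat\mu_n\{\norm y>R\}\leq\varepsilon_n$ for all large $n$. Each weak subsequential limit lies in $\SPX$ and attains both minima in (ii).
\end{enumerate}
\end{theorem}

The same radius controls the support of every equilibrium distribution.

\begin{theorem}\label{thm:support}
Assume Conditions~\ref{cond:input}--\ref{cond:tail}. If $\mu$ minimizes $I_\rho$ over $\PX$, then $\diam\supp\mu_Y\leq2R$, so $\mu$ has compact support.
\end{theorem}

\begin{remark}
These statements contain Theorems~1 and 2 of \citet{GA}. Conditions~\ref{cond:input}--\ref{cond:bracket} are among their hypotheses. They also assume that $k$ is either regularly varying with index $-\beta\leq-s$ or rapidly varying. The ratio $k(r/2)/k(r)$ then tends to $2^\beta$ or to $\infty$, respectively, so Condition~\ref{cond:tail} holds. Their remaining assumptions, including the existence of a density for $\mu_X$, are not used here.
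\end{remark}

We close the section with earlier work and its relation to our proof. The first rigorous results on t-SNE concerned the recovery of clusters \citep{SS,LS,AHK}. \citet{AF} introduced the variational problem above for the standard kernels. \citet{JW} obtained two-sided bounds on the input probabilities and proved that minimizers exist at finite $n$. Continuum limits with localized input kernels, which behave differently, are studied by \citet{MP} and \citet{CHMP}.

The only earlier proof we know for generalized kernels is that of \citet{GA}. Its central step is tightness (their Lemmas~6--9 and Proposition~4). They reduce to uniform input probabilities, rescale a hypothetical escaping sequence, prove that the rescaled sequence is tight, and rule out its weak limit separately for the two kinds of tail, in one case through a Riesz energy. Three further arguments give lower semicontinuity (Lemma~10), approximation by compactly supported measures (Lemma~12), and compact support of minimizers (Proposition~6).

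Our proof makes two changes. First, we bound the normalizing constant by comparing it with the value of $k$ at the median distance between output points (Lemma~\ref{lem:normalizer}). No rescaled limit or case distinction is needed. Second, we show that sending the outlying points to the origin lowers the loss by at least the fraction of points moved (Lemma~\ref{lem:outliers}). This one inequality gives both tightness and compact support, and it reduces the lower bound on $d_n$ to continuity of the loss on a compact set.

Several ingredients are borrowed. From \citet{GA} we take the covariance formula \eqref{eq:cov}, the Cauchy--Schwarz count of pairs in a common cell, the choice of origin by averaging, the use of sampled competitors, and the variation giving stationarity. The move in Lemma~\ref{lem:outliers} is a finite version of the infinitesimal variation in their Proposition~6. For nearly uniform input probabilities, \citet{LM} also use a quantile of the output distances and move a remote point to the origin. The identity \eqref{eq:descent} is the usual one for gradient descent; see \citet{HM}.

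\subsection{Outline of the paper}
Section~\ref{sec:root} treats the perplexity equation, and Section~\ref{sec:proofs} proves both theorems. Section~\ref{sec:examples} and Appendix~\ref{sec:counter} illustrate Condition~\ref{cond:tail} and are not needed for the proof.

\section{Existence, Uniqueness, and Stability of \texorpdfstring{$\sigma^*$}{sigma-star}}\label{sec:root}
We assume Conditions~\ref{cond:input}--\ref{cond:tail} in this section and the next. A single lemma handles both the empirical and the limiting perplexity equations.

\begin{lemma}\label{lem:root}
For each $x\in K$, the function $F=F_{\rho,\mu_X}(x,\cdot)$ has exactly one zero $\sigma^*(x)$. Suppose that $x_n\to x$ in $K$, $\rho_n\to\rho$, and $\nu_n\Rightarrow\mu_X$ as probability measures on $K$. Then for large $n$ the function $F_n=F_{\rho_n,\nu_n}(x_n,\cdot)$ has exactly one zero $\sigma_n$, and
\begin{align*}
\sigma_n\to\sigma^*(x),\qquad A_{\nu_n}(x_n,\sigma_n)\to A_{\mu_X}(x,\sigma^*(x)).
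\end{align*}
In particular, taking $\rho_n=\rho$ and $\nu_n=\mu_X$ shows that $\sigma^*$ is continuous.
\end{lemma}

\begin{proof}
Fix $\nu$ and $\sigma>0$. Let $t_u=\sigma\norm{x-u}^\theta$, and let $\eta$ be the probability measure proportional to $e^{-w(t_u)}\dd\nu(u)$. Since $\sigma\partial_\sigma w(t_u)=H(t_u)$, we have
\begin{align*}
\sigma\partial_\sigma\log A_\nu=-\mathbb E_\eta H,\qquad
\sigma\partial_\sigma(B_\nu/A_\nu)=\mathbb E_\eta H-\Cov_\eta(w,H),
\end{align*}
where $w$ and $H$ are evaluated at $t_u$. Both functions are nondecreasing, so
\begin{align}\label{eq:cov}
\sigma\partial_\sigma F_{\rho,\nu}=\Cov_\eta(w,H)
=\frac12\iint\bigl(w(t_u)-w(t_{u'})\bigr)\bigl(H(t_u)-H(t_{u'})\bigr)\dd\eta\dd\eta\geq0.
\end{align}
There is a point $x'\ne x$ in $K$, since otherwise $F\equiv\log\rho$, contrary to Condition~\ref{cond:bracket}. The integrand in \eqref{eq:cov} is continuous and is positive at $(u,u')=(x,x')$. When $\nu=\mu_X$, this pair lies in the support of $\eta\times\eta$, so $F'>0$ on $(0,\infty)$. As $F(0)=\log\rho<0<F(b)$, there is exactly one zero, and it lies in $(0,b)$.

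The integrands of $A_\nu$, $B_\nu$, and their $\sigma$-derivatives are uniformly continuous in $(x,u,\sigma)\in K^2\times[0,b]$. At $(x_n,\nu_n)$, these four integrals are therefore equicontinuous in $\sigma$ and converge pointwise, hence uniformly, on $[0,b]$. Moreover, $A_\nu\geq e^{-w(b(\diam K)^\theta)}$ there. Thus $F_n\to F$ and $F_n'\to F'$ uniformly on $[0,b]$. Take any closed interval in $(0,b)$ with $\sigma^*(x)$ in its interior. For large $n$, the function $F_n$ changes sign on this interval and has positive derivative there. It has one zero in the interval and, by \eqref{eq:cov}, none outside. Both limits follow.
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proofs}
For an array $f=(f_{ij})$, denote the average over ordered pairs of distinct indices by
\begin{align*}
\av f=\frac1{n(n-1)}\sum_{i\ne j}f_{ij}.
\end{align*}
Inside the brackets, $p$, $g$, and $V$ are evaluated at $(X_i,X_j)$ or $(Y_i,Y_j)$. Put
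\begin{align*}
Z=Z(Y)=\av g,\qquad P_{ij}=n(n-1)p_{ij},\qquad Q_{ij}=n(n-1)q_{ij}=g(Y_i,Y_j)/Z.
\end{align*}
Then $\av P=\av Q=1$, and
\begin{align}\label{eq:L}
L(Y)=\av{P\log(P/Q)}=\av{P\log P}+\av{PV}+\log Z.
\end{align}

We use two textbook forms of the strong law. Let $\xi_1,\xi_2,\dots$ be independent random vectors with law $\mu$. Their empirical measures converge weakly to $\mu$ almost surely \citep[Theorem~11.4.1]{Dudley}. Also, by Hoeffding's strong law \citep[Section~5.4, Theorem~A]{Serfling}, every symmetric $\varphi\in L^1(\mu\times\mu)$ satisfies
\begin{align}\label{eq:slln}
\av{\varphi(\xi_i,\xi_j)}\longrightarrow\iint\varphi\dd\mu\dd\mu\qquad\text{almost surely}.
\end{align}
In view of the first fact, we consider only input sequences with $n^{-1}\sum_{i\leq n}\delta_{X_i}\Rightarrow\mu_X$.

\subsection{Convergence of the input probabilities and of the loss}

\begin{proposition}\label{prop:input}
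For all large $n$, equation \eqref{eq:perplexity} has exactly one solution for each $i\leq n$. Moreover, $P_{ij}=(1+o(1))\,p(X_i,X_j)$ uniformly in $i\ne j$.
\end{proposition}

\begin{proof}
Let $\nu_{n,i}=(n-1)^{-1}\sum_{j\ne i}\delta_{X_j}$ and $\rho_n=n\rho/(n-1)$. Then
\begin{align*}
(n-1)p_{j\mid i}=\frac{\ki(X_i,X_j,\sigma_{n,i})}{A_{\nu_{n,i}}(X_i,\sigma_{n,i})},
\end{align*}
and \eqref{eq:perplexity} reads $F_{\rho_n,\nu_{n,i}}(X_i,\sigma_{n,i})=0$. If either assertion failed, it would fail along a subsequence at some indices $i_n\ne j_n$. By compactness, we may suppose that $X_{i_n}\to x$ and $X_{j_n}\to x'$. Both $\nu_{n,i_n}$ and $\nu_{n,j_n}$ converge weakly to $\mu_X$. By Lemma~\ref{lem:root}, the equations for these two rows eventually have unique solutions, and $P_{i_nj_n}\to p(x,x')$. Since also $p(X_{i_n},X_{j_n})\to p(x,x')>0$, neither failure can occur.
\end{proof}

\begin{proposition}\label{prop:loss}
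Let $\mu\in\PX$.
\begin{enumerate}[label=(\alph*)]
\item If all $Y_i^{(n)}$ lie in a fixed ball and $\mu_n=n^{-1}\sum_i\delta_{(X_i,Y_i^{(n)})}\Rightarrow\mu$ along a subsequence, then $L(Y^{(n)})\to I_\rho(\mu)$ along that subsequence.
\item If $I_\rho(\mu)<\infty$ and the pairs $(X_i,Y_i)$ are independent with law $\mu$, then $L(Y_1,\dots,Y_n)\to I_\rho(\mu)$ almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $V\geq0$, Proposition~\ref{prop:input} and \eqref{eq:L} give
\begin{align*}
L=\av{p\log p}+(1+o(1))\av{pV}+\log\av g+o(1).
\end{align*}
The three averages converge to the corresponding integrals in \eqref{eq:I}, which are finite. In (a), this holds because the integrands are continuous on a compact set, $\mu_n\times\mu_n\Rightarrow\mu\times\mu$, and omitting the diagonal costs $O(1/n)$. In (b), it is \eqref{eq:slln}.
\end{proof}

\subsection{Confinement of the output points}
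Set $c=\frac12\min p$ and $C=2\max p$. By Proposition~\ref{prop:input}, for all large $n$,
\begin{align}\label{eq:cC}
0<c\leq P_{ij}\leq C\qquad(i\ne j).
\end{align}
The next two lemmas use nothing else about the input. Their constants depend only on $k$, $s$, $c$, $C$, and $M$.

\begin{lemma}\label{lem:normalizer}
For every $M>0$ there are $z>0$ and $n_0$ such that $Z(Y)\geq z$ whenever $n\geq n_0$, \eqref{eq:cC} holds, and $L(Y)\leq M$.
\end{lemma}

\begin{proof}
Let $r$ be a median of the distances $r_{ij}=\norm{Y_i-Y_j}$, $i\ne j$, so that each of the inequalities $r_{ij}\geq r$ and $r_{ij}\leq r$ holds for at least half of the pairs. Then $Z\geq k(r)/2$, and it suffices to bound $r$.

\emph{Distant pairs bound $Z/k(r)$ from above.} For every pair,
\begin{align*}
0\leq P\log(1+P/Q)=P\log(P/Q)+P\log(1+Q/P)\leq P\log(P/Q)+Q.
\end{align*}
At least half of the pairs have $Q_{ij}\leq k(r)/Z$, so averaging gives $\frac c2\log(1+cZ/k(r))\leq M+1$. Hence
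\begin{align}\label{eq:far}
Z\leq\Lambda k(r),\qquad\Lambda=c^{-1}e^{2(M+1)/c}.
\end{align}

\emph{Close pairs bound $Z/k(r)$ from below.} Put $\kappa=(2s)^{-s}/8$, fix an integer $J>4\Lambda/\kappa$, and let $n_0=2^{Js}/\kappa$. Write $k_\ell=k(2^{-\ell}r)$. By Condition~\ref{cond:tail}, there is $r_0>0$ such that $r>r_0$ implies $k_\ell\geq2^{s-1/J}k_{\ell-1}$ for $1\leq\ell\leq J$. Suppose that $r>r_0$. Since $s\geq2$,
\begin{align}\label{eq:increment}
k_\ell-k_{\ell-1}\geq\tfrac12k_\ell\geq\tfrac14\,2^{\ell s}k(r)\qquad(1\leq\ell\leq J).
\end{align}
Some point has at least half of the others within distance $r$, so some cube of side $2r$ contains at least $n/2$ points. For $1\leq\ell\leq J$, partition it into $N=(2^{\ell+1}s)^s$ equal cubes, each of diameter at most $2^{-\ell}r$. Note that $8N=2^{\ell s}/\kappa\leq n$. By Cauchy--Schwarz, at least $(n/2)^2/N-n\geq n^2/(8N)$ ordered pairs of distinct indices share a small cube. Therefore
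\begin{align}\label{eq:count}
\av{\one\{r_{ij}\leq2^{-\ell}r\}}\geq\kappa\,2^{-\ell s}.
\end{align}
By telescoping, $k(r_{ij})\geq\sum_{\ell=1}^J(k_\ell-k_{\ell-1})\one\{r_{ij}\leq2^{-\ell}r\}$. By \eqref{eq:increment} and \eqref{eq:count}, each of these $J$ terms has average at least $\kappa k(r)/4$. Thus $Z\geq J\kappa k(r)/4>\Lambda k(r)$, contradicting \eqref{eq:far}. Hence $r\leq r_0$, and we may take $z=k(r_0)/2$.
\end{proof}

\begin{lemma}\label{lem:outliers}
For every $M>0$ there is $R<\infty$ with the following property. Under the hypotheses of Lemma~\ref{lem:normalizer}, $Y$ can be translated so that
\begin{align}\label{eq:gain}
L(Y')\leq L(Y)-\delta,
\end{align}
where $\delta$ is the fraction of indices with $\norm{Y_i}>R$, and $Y'$ is obtained by moving those points to the origin.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\av{P\log P}\geq0$. By \eqref{eq:L} and Lemma~\ref{lem:normalizer}, it follows that $\av V\leq T:=(M-\log z)/c$. Some row of $V$ therefore has average at most $T$. Translating the corresponding point to the origin leaves $L$ unchanged and gives
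\begin{align}\label{eq:origin}
\frac1{n-1}\sum_{j=1}^nv(\norm{Y_j})\leq T.
\end{align}
Let $S=\{i:\norm{Y_i}>R\}$, with $R$ to be chosen. The move affects only pairs with an index in $S$, and these form a fraction at most $2\delta$ of all pairs. As $0<g\leq1$, the term $\log Z$ increases by at most $\log(1+2\delta/Z)\leq2\delta/z$.

For $i\in S$ and any $j$,
\begin{align*}
V(Y_i,Y_j)\geq v(R/2)-v(\norm{Y_j}),\qquad V(Y_i',Y_j')\leq v(\norm{Y_j}).
\end{align*}
The first inequality holds because $\norm{Y_i-Y_j}$ or $\norm{Y_j}$ exceeds $R/2$, and the second because $Y_i'=0$ and $\norm{Y_j'}\leq\norm{Y_j}$. By \eqref{eq:cC} and \eqref{eq:origin}, the affected pairs contribute at least $c\delta(v(R/2)-T)$ to $\av{PV}$ before the move, and at most $2C\delta T$ after it. Altogether,
\begin{align*}
L(Y)-L(Y')\geq\delta\bigl(c\,v(R/2)-3CT-2/z\bigr).
\end{align*}
Choose $R$ so that the factor in parentheses is at least one.
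\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:support}}

\begin{proof}
Part (i) of Theorem~\ref{thm:main} is contained in Proposition~\ref{prop:input}. The configuration with all outputs equal shows that $d_n\leq\av{P\log P}\leq\log C$ for large $n$. Take $R$ from Lemma~\ref{lem:outliers} with $M=1+\log C$. Let $m=\inf_{\PX}I_\rho$, which is finite because $I_\rho(\mu_X\times\delta_0)<\infty$.

\emph{Upper bound.} If $I_\rho(\mu)<\infty$, Proposition~\ref{prop:loss}(b) gives $\limsup d_n\leq I_\rho(\mu)$ almost surely. This event involves only the inputs, whose law does not depend on $\mu$. Letting $\mu$ run through a minimizing sequence, we obtain
\begin{align}\label{eq:upper}
\limsup_{n\to\infty}d_n\leq m\qquad\text{almost surely}.
\end{align}

\emph{Tightness and convergence.} Fix an input sequence satisfying \eqref{eq:upper}, and let $Y^{(n)}$ be as in (iii). Such configurations exist, for instance with $\varepsilon_n=1/n$. For large $n$ we have $L(Y^{(n)})\leq M$. Lemma~\ref{lem:outliers} then provides $a_n$ and a configuration $Y'^{(n)}$ in the closed ball $\overline B(0,R)$ with
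\begin{align*}
d_n\leq L(Y'^{(n)})\leq d_n+\varepsilon_n-\widehat\mu_n\{\norm y>R\}.
\end{align*}
For the finitely many other $n$, set $a_n=0$. Thus $L(Y'^{(n)})-d_n\to0$ and, eventually, $\widehat\mu_n\{\norm y>R\}\leq\varepsilon_n$. In particular, $(\widehat\mu_n)$ is tight.

Suppose that $\widehat\mu_n\Rightarrow\mu$ along a subsequence. Then $\mu\in\PX$. Since at most $\varepsilon_nn$ points were moved, the empirical measures of $(X_i,Y_i'^{(n)})$ have the same limit. Along this subsequence, Proposition~\ref{prop:loss}(a) and \eqref{eq:upper} give
\begin{align*}
m\leq I_\rho(\mu)=\lim L(Y'^{(n)})=\lim d_n\leq m.
\end{align*}
So every subsequential limit is a minimizer. By tightness, every subsequence has a convergent further subsequence. Hence the infimum $m$ is attained and $d_n\to m$.

\emph{Compact support.} Let $\mu$ be any minimizer, and sample independent pairs $(X_i,Y_i)$ from it. Almost surely, $L(Y_1,\dots,Y_n)\to m$ by Proposition~\ref{prop:loss}(b), and $d_n\to m$. The previous step therefore applies to this sample: all but $o(n)$ of $Y_1,\dots,Y_n$ lie in a ball of radius $R$. By \eqref{eq:slln},
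\begin{align*}
(\mu_Y\times\mu_Y)\{\norm{y-y'}>2R\}=\lim_{n\to\infty}\av{\one\{\norm{Y_i-Y_j}>2R\}}=0.
\end{align*}
An open null set does not meet the support of $\mu_Y\times\mu_Y$, and Theorem~\ref{thm:support} follows.

\emph{Stationarity.} Let $\mu$ again be any minimizer. By Condition~\ref{cond:output}, $g$ and $\log g$ are $C^1$. Since $\supp\mu$ is compact, the integral \eqref{eq:force} converges absolutely and $\Phi_\mu$ is bounded on $\supp\mu$. Let $\mu_t\in\PX$ be the image of $\mu$ under $(x,y)\mapsto(x,y+t\Phi_\mu(x,y))$. For $|t|\leq1$ these measures live on a common compact set, so we may differentiate \eqref{eq:I} under the integrals. By minimality and the symmetry of $p$ and $g$,
\begin{align}\label{eq:descent}
0=\frac{d}{dt}I_\rho(\mu_t)\Big|_{t=0}
=-2\iint(p-q_\mu)\,h(y,y')\cdot\Phi_\mu(x,y)\dd\mu\dd\mu
=-2\int\norm{\Phi_\mu}^2\dd\mu.
\end{align}
Thus every minimizer lies in $\SPX$. As $\SPX\subset\PX$, the two minima in (ii) agree, which completes the proof of Theorem~\ref{thm:main}.
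\end{proof}

\section{Examples of Kernels}\label{sec:examples}
For $k(r)=(1+r^2/\alpha)^{-\alpha}$, the ratio $k(r/2)/k(r)$ tends to $4^\alpha$. Condition~\ref{cond:tail} therefore holds exactly when $2\alpha\geq s$, the range obtained by \citet{GA}. It holds in every dimension for $k(r)=e^{-r^2}$.

The condition also allows the ratio to oscillate. The kernel
\begin{align*}
k(r)=\exp\Bigl(-s\,u(r)-\frac s2\sin u(r)\Bigr),\qquad u(r)=\log(1+r^2),
\end{align*}
satisfies Condition~\ref{cond:output}, and
\begin{align*}
\log\frac{k(r/2)}{k(r)}=s\log4+\frac s2\bigl(\sin u(r)-\sin(u(r)-\log4)\bigr)+o(1)\geq s\log2+o(1).
\end{align*}
So Condition~\ref{cond:tail} holds. The ratio is bounded and has no limit, so $k$ is neither regularly nor rapidly varying.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2018)]{AHK}
S.~Arora, W.~Hu, and P.~K. Kothari.
An analysis of the t-SNE algorithm for data visualization.
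arXiv:1803.01768, 2018.

\bibitem[Auffinger and Fletcher(2023)]{AF}
A.~Auffinger and D.~Fletcher.
Equilibrium distributions for t-distributed stochastic neighbour embedding.
arXiv:2304.03727, 2023.

\bibitem[Calder et~al.(2026)]{CHMP}
J.~Calder, Z.~Huang, R.~Murray, and A.~Pickarski.
On the continuum limit of t-SNE for data visualization.
arXiv:2604.12041, 2026.

\bibitem[Dudley(2002)]{Dudley}
R.~M. Dudley.
\emph{Real Analysis and Probability}.
Cambridge University Press, 2002.

\bibitem[Gu and Auffinger(2025)]{GA}
Y.~Gu and A.~Auffinger.
Equilibrium distribution for t-distributed stochastic neighbor embedding with generalized kernels.
arXiv:2505.24311, 2025.

\bibitem[Haridas and Murray(2026)]{HM}
N.~Haridas and R.~Murray.
On the abundance of critical points of the t-SNE energy.
arXiv:2609.04379, 2026.

\bibitem[Jeong and Wu(2024)]{JW}
S.~Jeong and H.-T. Wu.
Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold.
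arXiv:2401.17675, 2024.

\bibitem[Li and Mossel(2026)]{LM}
R.~Li and E.~Mossel.
Some theoretical limitations of t-SNE.
arXiv:2604.13295, 2026.

\bibitem[Linderman and Steinerberger(2017)]{LS}
G.~C. Linderman and S.~Steinerberger.
Clustering with t-SNE, provably.
arXiv:1706.02582, 2017.

\bibitem[Murray and Pickarski(2024)]{MP}
R.~Murray and A.~Pickarski.
Large data limits and scaling laws for tSNE.
arXiv:2410.13063, 2024.

\bibitem[Serfling(1980)]{Serfling}
R.~J. Serfling.
\emph{Approximation Theorems of Mathematical Statistics}.
Wiley, 1980.

\bibitem[Shaham and Steinerberger(2017)]{SS}
U.~Shaham and S.~Steinerberger.
Stochastic neighbor embedding separates well-separated clusters.
arXiv:1702.02670, 2017.

\bibitem[van~der Maaten and Hinton(2008)]{vdMH}
L.~van~der Maaten and G.~Hinton.
Visualizing data using t-SNE.
\emph{Journal of Machine Learning Research}, 9:2579--2605, 2008.

\end{thebibliography}

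\appendix
\section{A Counterexample}\label{sec:counter}
Lemma~\ref{lem:normalizer} becomes false if $2^s$ in Condition~\ref{cond:tail} is replaced by any smaller constant. To see this, take $k(r)=(1+r^2)^{-\beta/2}$ with $0<\beta<s$, so that $k(r/2)/k(r)\to2^\beta$. Let $n=N^s$, let $u_1,\dots,u_n$ enumerate the grid $\{1/N,2/N,\dots,1\}^s$, and put $Y_i=\tau u_i$. As $\tau\to\infty$ with $n$ fixed, $Z(Y)\to0$, whereas
\begin{align*}
L(Y)\longrightarrow\av{P\log P}+\beta\av{P\log\norm{u_i-u_j}}+\log\av{\norm{u_i-u_j}^{-\beta}}.
\end{align*}
Under \eqref{eq:cC}, the first two terms sum to at most $\log C+\beta\log\sqrt s$. The last average is $O\bigl(N^{\beta-s}\sum_{\ell\leq N}\ell^{s-1-\beta}\bigr)=O(1)$. Thus one bound $M$ on the loss allows arbitrarily small $Z$ for arbitrarily large $n$. These configurations need not be nearly optimal, so the example does not decide whether Theorem~\ref{thm:main} holds for such kernels.

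\end{document}
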